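# On Random Inducing Variables and the Effective Dimension of Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed inducing variables, the Kullback–Leibler divergence between a sparse approximation and a Gaussian process posterior obeys a spectral lower bound. This bound can force the number of inducing variables to grow linearly with the data, even when the effective dimension $d$ is far smaller. We show that the obstruction disappears when the inducing variables are drawn at random, through an augmentation that depends on the latent function. For any kernel and any factorizing log likelihood of bounded curvature, $O(d\log(d/\varepsilon))$ inducing points and one interdomain variable bring the divergence between processes below $\varepsilon$. The data are arbitrary, and the likelihood need not be log-concave or depend on finitely many function values. This budget is optimal in the worst case, whereas deterministically chosen linear inducing variables need $\Theta(d^2/\varepsilon)$. We apply the results to Matérn regression and classification and to Cox processes.

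## 1 Introduction

The variational method of Titsias (2009) summarizes a Gaussian process posterior by a few inducing variables. Matthews, Hensman, Turner and Ghahramani (2016) showed that it minimizes a KL-divergence between processes. They also showed that augmenting the model generally adds a term to this divergence, and that the term vanishes for deterministic augmentation. This paper asks how many inducing variables are needed to make the divergence small when all augmentations are allowed. We find that random augmentation is much more economical than deterministic augmentation.

We first fix notation. The prior $P$ is a centred, jointly measurable Gaussian process on a Polish space $X$, with kernel $k$ and separable reproducing kernel Hilbert space $H$. The likelihood is $e^{-V(f)}$, where

$$V(f)=\int_X v_x(f(x))\,\mu(dx),\qquad |v_x''|\le 1. \tag{1}$$

Here $\mu$ is a finite measure, $v$ is jointly measurable and each $v_x$ is $C^2$. We assume that $|v_x(0)|+v_x'(0)^2+k(x,x)$ is $\mu$-integrable and that the marginal likelihood $L(Y)$ is finite. The posterior is $\hat P$.

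Any other curvature bound can be absorbed into $\mu$. For instance, regression on $N$ points with noise variance $\sigma^2$ has $\mu=\sigma^{-2}\sum_i\delta_{x_i}$ and $v_{x_i}(z)=(y_i-z)^2/2$. Logistic, probit and Student-$t$ likelihoods also have the form (1).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ as an operator on $L^2(\mu)$. The *effective dimension* is $\sum_j\lambda_j/(1+\lambda_j)$. Throughout, $d\ge1$ is an upper bound for it.

A *slice of order $M$* is the prior conditioned on the values of at most $M$ linear functionals, which may be point evaluations or interdomain variables. A standard sparse approximation is a mixture of slices that all use the same functionals. More generally, we call an approximation *deterministic* if each functional is a measurable function of the preceding inducing values, and the prior conditional is used given all of them. Every choice may depend on the data.

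We will instead let the functionals depend on a random object $S$, added to the model through a conditional law $P_{S|f}$. This leaves the posterior of $f$ unchanged. The chain rule used by Matthews et al. gives

$$\mathrm{KL}[Q_{f,S}\|\hat P_{f,S}]=\mathrm{KL}[Q_f\|\hat P]+\mathbb E_Q\,\mathrm{KL}[Q_{S|f}\|P_{S|f}]. \tag{2}$$

The left side, the *augmented divergence*, is the slack in a variational bound on $\log L(Y)$. Our upper bounds control this slack, and hence also the divergence between processes.

The table gives the number of inducing variables needed for divergence $\varepsilon$. The last column is for Matérn-$\nu$ regression on a grid in $p$ dimensions, with $\varepsilon$ fixed.

| Inducing variables | Worst case | Matérn regression |
|---|---|---|
| Deterministic | $\Theta(d^2/\varepsilon)$ | $\Omega(\min\{N,N^{2p/(4\nu+p)}\})$ |
| Random points and one interdomain variable | $\Theta(d\log(d/\varepsilon))$ | $O(N^{p/(2\nu+p)}\log N)$ |
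| Random interdomain, Gaussian noise | $O(d/\sqrt\varepsilon)$ | $\Theta(N^{p/(2\nu+p)})$ |

The closest prior work is that of Burt, Rasmussen and van der Wilk (2020), who proved convergence rates and the spectral lower bound for regression with fixed inducing variables. Xun (2026) determined the divergence for a fixed inducing subspace within a factor of two, and showed that one extra functional accounts for the posterior mean. The spectral term remains in that analysis, and it is the term we remove. Nieman, Szabó and van Zanten (2022) obtain optimal contraction rates with about $d$ fixed variables, but that does not require a small divergence.

Random inducing inputs appear in Hensman et al. (2015), Rossi et al. (2021) and Uhrenholt et al. (2021). Section 4.1 shows that a prior on them that is independent of $f$ cannot improve the variational bound. Auxiliary conditionals in variational bounds go back to Agakov and Barber (2004). Cancelling a likelihood term against the law of an auxiliary point set is an idea from exact simulation and subsampled MCMC (Beskos and Roberts, 2005; Adams et al., 2009; Maclaurin and Adams, 2014; Zhang and De Sa, 2019). Cornish et al. (2019) apply thinning to Taylor remainders. Our use of these ideas turns the trace term in Titsias' bound into a count of missing inducing points.

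We begin with the conjugate case, where an explicit Gaussian construction shows the mechanism. We then prove the main theorem for general likelihoods, establish the lower bounds, and finish with two examples.

## 2 Conjugate case

Consider regression with Gaussian noise, and write $f_D$ for the function values at the data. Fix any $M_0$ linear inducing variables $u$. Under the prior,

$$f_D=m_u+\sigma\Lambda^{1/2}\xi ,$$

where $m_u=\mathbb E_P[f_D|u]$, $\sigma^2\Lambda=\mathrm{Cov}_P(f_D|u)$, and $\xi$ is standard normal on the range of $\Lambda$. Under the posterior, given $u$,

$$\xi=b_u+\delta,\qquad b_u=(I+\Lambda)^{-1}\Lambda^{1/2}(y-m_u)/\sigma,\qquad \delta\sim\mathcal N(0,(I+\Lambda)^{-1}).$$

Keeping the prior covariance for $\delta$ costs about $\operatorname{tr}\Lambda^2/4$ when $\|\Lambda\|$ is small. We show that $J$ random functionals divide this cost by a factor of order $J$.

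Define $Q$ as follows, for a parameter $\theta>0$. Draw a $J\times N$ matrix $\Xi$ of independent standard normals, and draw $u$ from its posterior marginal. Then draw

$$\delta\sim\mathcal N(0,C),\qquad C=(I+A)^{-1},\qquad A=\Lambda^{1/2}\Xi^\top\Xi\Lambda^{1/2}/\theta ,$$

and complete $f$ with the prior conditional. Given $\Xi$, this is a Gaussian process. Its density with respect to $P$ depends only on $u$, $\Xi f_D$ and $b_u^\top\xi$. It therefore has $M_0+J+1$ inducing variables.

For the augmentation take $S=\Xi$ and put $U=\delta^\top\Lambda\delta$. Given $f$, let the rows $g$ of $\Xi$ be independent, with density

$$(1+U/\theta)^{1/2}\exp\{-(g^\top\Lambda^{1/2}\delta)^2/(2\theta)\}$$

with respect to the standard normal law.

**Theorem 1.** *If $J\ge4\operatorname{tr}\Lambda$, then for some $\theta\in[3J/4,J]$ the augmented divergence is at most $6\operatorname{tr}\Lambda^2/J$.*

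*Proof.* The mean $\mathbb E_QU$ is continuous in $\theta$ and lies in $[0,\operatorname{tr}\Lambda]$. We can therefore choose $\theta\in[3J/4,J]$ with $\mathbb E_QU=J-\theta$. Put

$$\ell=\tfrac12\log\det(I+A),\qquad R(U)=\tfrac12U-\tfrac J2\log(1+U/\theta)+\text{const}.$$

The function $R$ is convex with its minimum at $J-\theta$, and we choose the constant to make this minimum zero. Comparing densities gives $d\hat P_{f,S}/dQ\propto e^{-R-\ell}$. The augmented divergence is thus

$$\mathbb E_Q[R+\ell]+\log\mathbb E_Qe^{-R-\ell}\le\mathbb E_QR+\log\mathbb E\,e^{-(\ell-\mathbb E\ell)}. \tag{3}$$

For the first term, $R''\le J/(2\theta^2)$ on $[0,\infty)$, so $\mathbb E_QR\le 4\operatorname{Var}_Q(U)/(9J)$. Given $\Xi$, the variance of $U$ is at most $2\operatorname{tr}\Lambda^2$ and its mean is $\operatorname{tr}(\Lambda C)$. We have

$$\nabla_\Xi\operatorname{tr}(\Lambda C)=-\tfrac2\theta\,\Xi\Lambda^{1/2}C\Lambda C\Lambda^{1/2},\qquad \|\Xi\Lambda^{1/2}C\|^2=\theta\|CAC\|\le\theta/4 .$$

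Since $\|\Lambda\|\le\theta/3$, the squared Frobenius norm of this gradient is at most $\operatorname{tr}\Lambda^2/3$. The Gaussian Poincaré inequality gives $\operatorname{Var}_QU\le\frac73\operatorname{tr}\Lambda^2$. Hence $\mathbb E_QR\le\frac{28}{27}\operatorname{tr}\Lambda^2/J$.

For the second term,

$$\|\nabla_\Xi\ell\|_F^2=\operatorname{tr}(\Lambda CAC)/\theta\le\|\Xi\Lambda\|_F^2/\theta^2 .$$

The Maurey–Pisier inequality states that $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}$ for smooth functions of a standard normal vector (Pisier, 1986). It bounds the second term of (3) by

$$-\frac J2\log\det\Big(I-\frac{\pi^2\Lambda^2}{4\theta^2}\Big)\le\frac{\pi^2J\operatorname{tr}\Lambda^2}{4\theta^2}\le\frac{4\pi^2}{9}\,\frac{\operatorname{tr}\Lambda^2}{J}.$$

Here we used $-\log(1-z)\le2z$ for $0\le z\le1/2$. The two constants sum to less than 6. ∎

Now let $u$ be the leading $J$ principal components of $f_D$, with $J\ge8d$. Then $\operatorname{tr}\Lambda\le2d$ and $\|\Lambda\|\le2d/J$. So $2J+1$ inducing variables give divergence at most

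$$\frac6J\sum_{j>J}\lambda_j^2\le\frac{24d^2}{J^2}. \tag{4}$$

Each Gaussian component can be far from the posterior while their average is close to it. The dependence of $P_{S|f}$ on $f$ allows the variational bound to register this.

## 3 General likelihood case

### 3.1 Order $d$ fixed points leave a weakly observed residual

For a finite set $Z\subset X$, put $u=f_Z$ and $r=f-\mathbb E_P[f|u]$. Let $s(x)^2$ be the prior variance of $r(x)$, and let $\Lambda$ be the covariance operator of $r$ on $L^2(\mu)$. Then $\operatorname{tr}\Lambda=\int s^2d\mu$, which in regression is twice Titsias' trace penalty.

The next lemma is a Nyström bound of a familiar type (compare Musco and Musco, 2017). We prove it with the barrier method of Batson, Spielman and Srivastava (2012).

**Lemma 2.** *For $0<\eta\le1$ there is a set $Z$ of at most $\lceil4d/\eta\rceil$ points with $\|\Lambda\|\le\eta$ and $\operatorname{tr}\Lambda\le2d$.*

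*Proof.* Write $k_x=k(x,\cdot)$ and $T=\int k_x\otimes k_x\,d\mu$. This operator on $H$ has nonzero eigenvalues $\lambda_j$, and we may assume $T\neq0$. Put $h=\eta/(2d)$. We maintain a positive invertible operator $W$ with potential $\operatorname{tr}(TW^{-1})\le d/\eta$, starting from $W=\eta I+T$.

Let $\alpha_i$ be the nonzero eigenvalues of $TW^{-1}$. Since $h\alpha_i\le1/2$, the operator $W'=W-hT$ is positive and invertible. The corresponding eigenvalues of $TW'^{-1}$ are $\beta_i=\alpha_i/(1-h\alpha_i)\le2\alpha_i$. The potential has risen by $h\sum\alpha_i\beta_i<h\sum\beta_i^2$.

Now add a multiple of $k_x\otimes k_x$ to $W'$. By the Sherman–Morrison formula, as the multiple grows the fall in potential tends to

$$\langle k_x,W'^{-1}TW'^{-1}k_x\rangle\,/\,\langle k_x,W'^{-1}k_x\rangle .$$

The numerator integrates to $\sum\beta_i^2$ and the denominator to $\sum\beta_i\le1/h$. Some $x$ therefore has ratio at least $h\sum\beta_i^2$, and a finite multiple restores the bound on the potential. Add this $x$ to $Z$.

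After $\lceil2/h\rceil$ steps, positivity of $W$ gives $\langle g,Tg\rangle\le\eta\|g\|_H^2$ for every $g$ vanishing on $Z$. The nonzero spectrum of $\Lambda$ is that of $T$ compressed to this subspace. Its $j$th eigenvalue is thus at most $\min(\lambda_j,\eta)\le2\lambda_j/(1+\lambda_j)$. ∎

Write $r=\sum_j\xi_j\phi_j$, where the $\phi_j$ are an orthonormal basis of $\{g\in H:g_Z=0\}$ and the $\xi_j$ are standard normal under $P$. A unit $\ell^2$ displacement of $\xi$ changes $r(x)$ by at most $s(x)$. It changes $r$ by at most $\sqrt\eta$ in $L^2(\mu)$.

We use the following standard consequence of the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014). Suppose a probability measure has density proportional to $e^{-\Psi}$ with respect to the standard normal law, and $\nabla^2\Psi\succeq-\frac12I$. Then

$$\Pr(|F-\mathbb EF|>z)\le2e^{-z^2/4}\ \text{ for 1-Lipschitz }F,\qquad \operatorname{Var}G\le2\,\mathbb E\|\nabla G\|^2 . \tag{5}$$

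These bounds are dimension free. They extend to our infinite sequences by truncating the series for $r$.

From now on $\eta=1/144$. By (1), the Hessian of $V$ in $\xi$ is at least $-\eta I$. So (5) holds under $\hat P(\cdot|u)$ for every $u$, even if the full posterior is multimodal.

### 3.2 The main theorem on random augmentation

**Theorem 3.** *Assume (1) and let $0<\varepsilon\le1$. There are a fixed set $Z$, an augmentation by a random finite set $S\subset X$, and a joint law $Q$ with the following properties.*

1. *The inducing variables are $f_Z$, $f_S$ and one interdomain variable $w$, whose weight function is determined by $f_Z$. Given $S$ and these values, $Q$ is the prior conditional.*
2. *Under $Q$, $\ |Z|+|S|\le\lceil576d\rceil+96\,d\log(1600d/\varepsilon^2)$.*
3. *The augmented divergence is at most $\varepsilon$. In particular $\mathrm{KL}[Q_f\|\hat P]\le\varepsilon$.*

The linear part of $V$ in the residual is a single functional. The nonlinear part has size about $\operatorname{tr}\Lambda$. We cancel it against the normalizing constant of a Poisson process, whose points become inducing points.

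*Proof.* **Splitting the likelihood.** Take $Z$ from Lemma 2. Define

$$c(x)=\mathbb E_{\hat P}[f(x)|u],\qquad\delta=f-c,\qquad w=\int v_x'(c(x))\,\delta(x)\,d\mu,$$

$$B_x(z)=v_x(c(x)+z)-v_x(c(x))-v_x'(c(x))\,z .$$

Applying (5) to $\|r\|_{L^2(\mu)}$ shows that $c\in L^2(\mu)$. Given $u$, the variable $w$ is therefore a linear functional of $f$ plus a known constant, and

$$V(f)=V(c)+w+\int B_x(\delta(x))\,d\mu .$$

Choose an odd $C^2$ function $\chi$ with $\chi(z)=z$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$ and $|\chi''|\le1$. For example, let $\chi'$ fall from 1 to 0 along a half cosine on $[1,3]$. Put

$$\tau^2=4\log(1600d/\varepsilon^2),\qquad a=a(x)=\tau s(x),\qquad\tilde B_x(z)=B_x\big(a\,\chi(z/a)\big),$$

with $\tilde B_x=0$ where $a=0$. From $|B_x|\le z^2/2$, $|B_x'|\le|z|$ and $|B_x''|\le1$ we obtain

$$|\tilde B_x|\le2a^2,\qquad|\tilde B_x'|\le2a,\qquad|\tilde B_x''|\le3 . \tag{6}$$

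The difference $B_x-\tilde B_x$ vanishes on $[-a,a]$ and its second derivative is bounded by 4. Hence the error

$$\Delta(f)=\int(B_x-\tilde B_x)(\delta(x))\,d\mu$$

satisfies

$$|\Delta|\le2F^2,\qquad F=\big\|(|\delta|-a)_+\big\|_{L^2(\mu)}. \tag{7}$$

**The augmentation.** Let $\gamma\ge4$. We take $\gamma=4$ here and a larger value in Section 4.1. Given $f$, let $S$ be a Poisson process with intensity $\omega_f\,d\mu$, where

$$\omega_f(x)=\gamma a^2-\tilde B_x(\delta(x))\in[\tfrac12\gamma a^2,\tfrac32\gamma a^2].$$

Repeated points are allowed. With respect to $dS=\sum_n\mu^{\otimes n}/n!$, its density is $e^{-\int\omega_fd\mu}\prod_{x\in S}\omega_f(x)$. Multiplying by the likelihood gives

$$\hat P(df,dS)\propto e^{-\Delta(f)}\;e^{-V(c)-w}\prod_{x\in S}\omega_f(x)\;P(df)\,dS . \tag{8}$$

Define $Q^\circ$ by deleting the first factor:

$$Q^\circ(df,dS)\propto e^{-V(c)-w}\prod_{x\in S}\omega_f(x)\;P(df)\,dS . \tag{9}$$

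This density depends on $f$ only through $(u,w,f_S)$, which is property 1. Moreover

$$\frac{dQ^\circ}{d\hat P_{f,S}}=\frac{e^{\Delta}}{\mathbb E_{\hat P}e^{\Delta}},$$

where the next step shows that the denominator is finite. This ratio does not involve $S$. Thus $Q^\circ_{S|f}=P_{S|f}$, and the conditional term in (2) is exactly zero although the augmentation is random.

**The deleted factor is close to one.** Work under $\hat P(\cdot|u)$. The variable $\delta(x)$ has mean zero and is $s(x)$-Lipschitz in $\xi$. By (5),

$$\mathbb E(|\delta(x)|-a)_+^2\le s(x)^2\int_0^\infty4z\,e^{-(\tau+z)^2/4}dz\le8s(x)^2e^{-\tau^2/4}.$$

Integrating over $x$ gives $\mathbb EF^2\le16d\,e^{-\tau^2/4}=\varepsilon^2/100$.

The function $F$ is $\sqrt\eta$-Lipschitz in $\xi$. So $F_0=F-\mathbb EF$ satisfies $\Pr(|F_0|>z)\le2e^{-36z^2}$, which implies $\mathbb Ee^{18F_0^2}\le3$. Since $F^2\le 1/50+2F_0^2$, we get $\mathbb Ee^{9F^2}\le3e^{0.18}<4$. By (7) and Cauchy–Schwarz,

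$$\mathbb Ee^{2\Delta}-1\le\mathbb E\big[4F^2e^{4F^2}\big]\le4(\mathbb EF^2)^{1/2}(\mathbb Ee^{9F^2})^{1/2}\le0.8\,\varepsilon .$$

Also $\mathbb E|\Delta|\le0.02\,\varepsilon$. Both bounds are uniform in $u$, so they hold under $\hat P$. Jensen's inequality now gives

$$\log\mathbb E_{\hat P}\Big(\frac{dQ^\circ}{d\hat P_{f,S}}\Big)^2=\log\mathbb Ee^{2\Delta}-2\log\mathbb Ee^{\Delta}\le0.84\,\varepsilon . \tag{10}$$

**Counting the points.** Given $f$, the size of $S$ is Poisson with mean at most $6\tau^2\operatorname{tr}\Lambda\le12\tau^2d$. By Chernoff's bound, the event $\{|S|\le24\tau^2d\}$ has $Q^\circ$-probability at least $1-e^{-4\tau^2d}\ge1-\varepsilon/100$.

Let $Q$ be $Q^\circ$ conditioned on this event. This preserves property 1, gives property 2, and increases the left side of (10) by less than $0.1\,\varepsilon$. By Jensen's inequality that quantity bounds the KL-divergence, which gives property 3. ∎

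If every $v_x$ is convex, then (5) holds under $\hat P$ itself. The same proof then works with $c=\mathbb E_P[f|u]+\mathbb E_{\hat P}r$, so the centring requires only one fixed function.

### 3.3 The interdomain variable can be traded for more points

**Corollary 4.** *If also $|v_x'|\le\beta$, then Theorem 3 holds without $w$, using $O(d\log(2d/\varepsilon)+\beta^2\mu(X))$ inducing points.*

*Proof.* Redefine $w=0$, $a=\tau s(x)+\beta$ and $B_x(z)=v_x(c(x)+z)-v_x(c(x))$. Since $|B_x'|\le\beta\le a$, the bounds (6) and (7) still hold. Enlarging $a$ only decreases $F$, so the proof of (10) is unchanged. The mean size of $S$ is at most $6\int a^2d\mu\le24\tau^2d+12\beta^2\mu(X)$. Condition on twice this size as before. ∎

The two terms can be balanced. Replacing $(\mu,v)$ by $(\kappa\mu,v/\kappa)$ with $\kappa\ge1$ leaves the likelihood unchanged. It multiplies each $\lambda_j$ by $\kappa$ and divides $\beta^2\mu(X)$ by $\kappa$.

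### 3.4 The objective and the resampling of inducing points

Let $Q$ be any law with property 1, and let $q(S,u,w,f_S)$ be its density with respect to $P(df)\,dS$. Restoring the constants in (8), its augmented divergence is

$$\mathbb E_Q\Big[\log q+V(c)+w-\sum_{x\in S}\log\omega_f(x)\Big]+\gamma\!\int\! a^2d\mu+\mathbb E_Q\Delta+\log L(Y).$$

The bracket involves only the inducing variables. Given these, the expectation of $\Delta$ is a sum or integral of one-dimensional Gaussian expectations, as in the usual sparse bound. The identity holds for any $Z$, $\tau$ and centring $c$, so all three are variational parameters.

Changing the set $S$ is easy in the following sense. Fix $u$, and alternate between drawing $f$ given $S$ and $S$ given $f$ under $Q^\circ$. The second step can be done by thinning, so $f$ is evaluated at only $O(\tau^2d)$ points on average.

**Proposition 5.** *For every $u$, this chain on $S$ has spectral gap at least $1/(1+4\eta)>0.97$.*

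*Proof.* Let $g(S)$ be bounded and put $G(\xi)=\mathbb E[g|\xi]$. The derivative of $G$ in a unit direction is the conditional covariance of $g$ with the Poisson score. If that direction moves $r$ by the function $h$, then by (6) the score has variance

$$\int(\tilde B_x')^2h^2/\omega_f\;d\mu\le2\eta .$$

So $\|\nabla G\|^2\le2\eta\operatorname{Var}(g|\xi)$. The potential of $Q^\circ(d\xi|u)$ is $w+\int\tilde B_x\,d\mu$, whose Hessian is at least $-3\eta I$. By (5), $\operatorname{Var}G\le4\eta\,\mathbb E\operatorname{Var}(g|\xi)$. Hence $\operatorname{Var}g\le(1+4\eta)\,\mathbb E\operatorname{Var}(g|\xi)$, and the last expectation is the Dirichlet form of the chain. ∎

## 4 The limits of augmentation

### 4.1 Deterministic augmentation needs quadratically many variables

Put $\psi(z)=z-\log(1+z)$. For fixed inducing variables, the first part of the next theorem is the bound of Burt et al. (2020).

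**Theorem 6.**

1. *In Gaussian regression, every deterministic approximation with $M$ inducing variables has $\mathrm{KL}[Q\|\hat P]\ge\frac12\sum_{j>M}\psi(\lambda_j)$. The augmented divergence obeys the same bound if the functionals also depend on an $S$ that is independent of $f$ in the augmented model.*
2. *For each integer $M\ge d$ there is a regression problem of effective dimension at most $d$ for which this bound is at least $d^2/(24M)$.*
3. *Under (1), for $0<\varepsilon\le1$, some deterministic approximation with $O(d^2/\varepsilon)$ inducing variables has divergence at most $\varepsilon$.*

*Proof.* For part 1, condition on the inducing values one at a time. In whitened coordinates the prior becomes a standard normal law on an affine subspace of codimension at most $M$. The conditional posterior has precision $I+T'$, where $T'$ is the corresponding compression of $T$. The divergence between these conditionals is at least $\frac12\operatorname{tr}\psi(T')$. Interlacing gives $\lambda_j(T')\ge\lambda_{j+M}$, and the chain rule gives the bound. If $S$ is independent of $f$ in the model, apply the chain rule conditionally on $S$ first.

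For part 2, take $N=2M$ independent function values with every $\lambda_j=d/N$. Then use $\psi(z)\ge z^2/3$ for $0\le z\le1/2$.

For part 3, take $Q^\circ$ from (9). Its $f$-marginal does not depend on $\gamma$. Let $\Pi$ be the Poisson law with intensity $\gamma a^2d\mu$. Expanding $\mathrm{KL}[Q^\circ\|\hat P\otimes\Pi]$ in both orders gives

$$\mathbb E_{Q^\circ}\mathrm{KL}[Q^\circ_{f|S}\|\hat P]\le\mathrm{KL}[Q^\circ_f\|\hat P]+\mathbb E_{Q^\circ}\mathrm{KL}[P_{S|f}\|\Pi]\le\varepsilon+\mathbb E_{Q^\circ}\!\int\frac{\tilde B_x^2}{\gamma a^2}\,d\mu .$$

The last step uses $z\log z-z+1\le(z-1)^2$ in the divergence between Poisson processes.

Now $\tilde B_x^2\le\delta(x)^4/4$. By (5), (10) and Cauchy–Schwarz, $\mathbb E_{Q^\circ}\delta(x)^4=O(s(x)^4)$. The last term is therefore $O(d/(\gamma\tau^2))$. Choose $\gamma\tau^2=\max(4\tau^2,d/\varepsilon)$, which is $O(d/\varepsilon)$.

The mean divergence is then $O(\varepsilon)$, and $\mathbb E|S|=O(d^2/\varepsilon)$. By Markov's inequality, a single $S$ meets both bounds up to a factor of three. For that $S$, the approximation $Q^\circ_{f|S}$ is deterministic. Rescaling $\varepsilon$ completes the proof. ∎

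### 4.2 No mixture of slices does much better

The next bounds concern the divergence between processes itself. By (2), they apply to every augmentation.

**Theorem 7.**

1. *In Gaussian regression, let $n_1=\#\{j:\lambda_j\ge1\}$. Every mixture $Q$ of slices of order $M$ has $\mathrm{KL}[Q\|\hat P]\ge n_1/8-M/3$.*
2. *For each integer $M\ge d\ge16$ there is a regression problem of effective dimension at most $d$ with the following property. Every mixture of slices that each use at most $M$ points and one other functional has $\mathrm{KL}[Q\|\hat P]\ge Me^{-48M/d}$.*

Together these show that the order $d\log(d/\varepsilon)$ in Theorem 3 is optimal in the worst case for large $d$.

*Proof.* Both parts use the inequality

$$\mathrm{KL}[Q\|\hat P]\ge\mathbb E_Q\varphi-\log\mathbb E_{\hat P}e^\varphi .$$

For part 1, let $\xi_1,\dots,\xi_{n_1}$ be the leading principal components, standardized under the prior. Under $\hat P$ they are independent normals with some means $b_j$ and variances at most $1/2$. Under any slice of order $M$ their variances sum to at least $n_1-M$. Taking $\varphi=\frac13\sum_j(\xi_j-b_j)^2$ gives

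$$\mathrm{KL}[Q\|\hat P]\ge\frac{n_1-M}3-\frac{n_1}2\log\frac32\ge\frac{n_1}8-\frac M3 .$$

For part 2, let $X$ have $N=4M$ points with independent standard normal values $f_i$. Observe zero at each point, with noise precision $\lambda=d/N$.

In a slice, the values away from the inducing points have variances $1-e_i^2$ with $\sum e_i^2\le1$. At most $4/\lambda\le N/4$ of them have $e_i^2>\lambda/4$. So at least $N/2$ values have variance at least $1-\lambda/4$.

Let $G(z)=\Pr(|\mathcal N(0,1)|>z)$ and $z_1^2=12/\lambda=48M/d$. Let $\varphi$ count the indices with $|f_i|>z_1\sqrt{1-\lambda/4}$. A nonzero mean only increases a two-sided normal tail, so $\mathbb E_Q\varphi\ge NG(z_1)/2$.

Under $\hat P$ these events are independent with probability $G(z_2)$, where

$$z_2^2=z_1^2(1-\lambda/4)(1+\lambda)\ge z_1^2+6 .$$

Since $G(z)e^{z^2/2}$ is decreasing, $G(z_2)\le e^{-3}G(z_1)$. Therefore

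$$\mathrm{KL}[Q\|\hat P]\ge NG(z_1)\big(\tfrac12-(e-1)e^{-3}\big)\ge MG(z_1)\ge Me^{-z_1^2},$$

where the last step uses $z_1\ge2$. ∎

## 5 Examples

### 5.1 Matérn regression and classification

Let $k$ be a Matérn-$\nu$ kernel on $[0,1]^p$. Conditioning on a grid of spacing $h$ leaves variance $O(h^{2\nu})$ everywhere (Wendland, 2005). For every $\mu$ with $\mu(X)\ge1$, it follows that

$$\sum_{i>j}\lambda_i\lesssim\mu(X)\,j^{-2\nu/p},\qquad\text{so we may take }\ d\asymp\mu(X)^{p/(2\nu+p)}. \tag{11}$$

Consider any $N$ observations with a fixed Gaussian, logistic, probit or Student-$t$ likelihood. Theorem 3 gives divergence $\varepsilon$ with

$$O\big(N^{p/(2\nu+p)}\log(N/\varepsilon)\big)$$

inducing variables. For the logistic and Student-$t$ likelihoods, Corollary 4 applies with $\kappa=N^{\nu/(\nu+p)}$. It shows that $O(N^{p/(\nu+p)}\log(N/\varepsilon))$ ordinary inducing points suffice. Both counts are sublinear for every $\nu$ and $p$.

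For comparison, take regression on a regular grid. There $\lambda_j\asymp Nj^{-1-2\nu/p}$ for $j\le N$. The upper bound follows from (11). The lower bound follows from the min–max principle applied to $j$ disjoint bumps of width $h\asymp j^{-1/p}$, whose squared $H$-norms are of order $h^{-2\nu}$.

Hence $n_1\asymp N^{p/(2\nu+p)}$. By (4) and Theorem 7, this is the exact order of the number of inducing variables that mixtures need at fixed accuracy. By Theorem 6, deterministic approximations need at least order $\min\{N,N^{2p/(4\nu+p)}\}$. For the Matérn-3/2 kernel in six dimensions, they need order $N$ variables, while order $N^{2/3}$ random ones suffice.

### 5.2 Cox process posteriors

Suppose events $y_1,\dots,y_N$ are observed in $[0,1]^p$, with intensity $n\rho(f(x))$. Up to a constant,

$$V(f)=n\int\rho(f(x))\,dx-\sum_i\log\rho(f(y_i)).$$

This likelihood depends on the whole function. For the logistic and softplus links, the first two derivatives of both $\rho$ and $\log\rho$ are bounded by one. So (1) holds with $\mu=n\,dx+\sum_i\delta_{y_i}$.

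With a Matérn prior, Theorem 3 and (11) give divergence $\varepsilon$ using

$$O\big((n+N)^{p/(2\nu+p)}\log((n+N)/\varepsilon)\big)$$

inducing variables, for every event pattern and without discretizing the integral. Corollary 4 gives the exponent $p/(\nu+p)$ with points alone. The exact thinning construction of Adams et al. (2009) instead keeps a function value at every observed and every thinned event.

## 6 Conclusion

The effective dimension governs how many inducing variables are needed to reproduce a Gaussian process posterior in KL-divergence, provided their choice may be random and coupled to the function. The larger budgets required by fixed inducing variables come from the restriction to deterministic augmentation. The extra term identified by Matthews et al. (2016) can be made negligible without that restriction.

The results count inducing variables, and they are not end-to-end running time bounds. With $N$ observations, the variable $w$ requires a product of the kernel matrix with a vector, and Theorem 1 requires several such products and linear solves. In the non-conjugate case, we have not bounded the cost of finding the centring $c$ or of sampling $u$. Likelihoods of unbounded curvature, including Cox processes with exponential or square links, are also left open.
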